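# Exact Rate-Distortion Formulas for Bayes Risk in Supervised Learning with Arbitrary Priors and Dependent Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic Bayes risk of learning a classifier whose labels depend on a linear combination of $d$ features, when the number of samples is proportional to $d$. The prior needs only a bounded second moment, and the features may be strongly dependent. The normalized mutual information between the parameter and the training set converges to the minimum of a rate term plus a distortion term. The minimizer gives the exact log-loss, $L_2$ and classification risks, and under an identifiability condition every $L_p$ risk. The only condition on the whitened features is that their quadratic forms concentrate, as in the Marchenko–Pastur theorem. We show that this condition is necessary and sufficient for the replica formula of Gaussian features to be universal. Asymptotic normality of projections, which earlier universality theorems assume, is here a conclusion. It follows from a new central limit theorem, in which positivity of the rate-distortion function takes the place of independence.

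## I. Introduction

How many labeled examples are needed to learn a classifier? Minimax theory answers for the least favorable distribution. Nokleby, Beirami and Calderbank [1] proposed an average-case answer. They regard the regression function as a random source and observe that risk $D$ is attainable only if $R(D)\le I(Z^n;\theta)$, where $R$ is its rate-distortion function. They ask for matching upper bounds, and they leave the constants open in their examples with logistic posteriors. Later work [2]–[5] develops this viewpoint and obtains bounds that often match in order.

Exact answers in high dimension are known for special models. Opper and Haussler [6] computed the Bayes learning curve of the perceptron by the replica method. Barbier, Krzakala, Macris, Miolane and Zdeborová [7] proved the replica formula for i.i.d. priors and features with independent coordinates. Reeves [8] proposed that a structured prior should enter only through its mutual information across a Gaussian channel. Formulas of this kind have been proved for multilayer priors [9], [10] and for rotationally invariant matrix priors [11].

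Features produced by a nonlinear map are not independent. The standard universality arguments for such features [11]–[13] rest on asymptotic normality of $\langle X,\theta\rangle$, uniformly over a set of parameters. This must be checked model by model, and it can fail. Wen et al. [14] identify a correction for random features in a quadratic scaling. For the spectrum of the sample covariance matrix much less is needed: the Marchenko–Pastur law holds once quadratic forms of $X$ concentrate [15], [16].

We show that this same condition suffices for Bayesian learning, for every prior. The reason is a rate-distortion dichotomy. A part of $\theta$ that can be described in $o(d)$ nats can be revealed without changing the learning curve. The remaining part is incompressible, and we prove that its projections are therefore Gaussian.

Section II sets up the problem. Section III states the central limit theorem and the formula for the mutual information. Section IV gives the Bayes risks and characterizes universality. Section V treats examples, and Section VI concludes. The proofs are in the appendices.

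Several tools are borrowed. Adding samples one at a time and applying a conditional central limit theorem is the strategy of Reeves and Pfister [17] for Gaussian designs. Identifying the limit by a Hamilton–Jacobi equation follows Mourrat's approach [18], [10]. The principal new ingredient is Theorem 1, with its conditional form, Lemma 1.

**Notation:** Logarithms are natural. We write $H$ for Shannon entropy and $D(\cdot\|\cdot)$ for relative entropy. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The pairing $\langle x,z\rangle=\sum_i x_iz_i$ is bilinear, also for complex vectors. The letter $N$ denotes an independent standard normal variable. Unspecified limits are taken as $d\to\infty$.

## II. Problem Statement

For each $d$, let $\theta\in\mathbb R^d$ have prior $q$, with $\sup_dE|\theta|^2<\infty$. Let $X\in\mathbb R^d$ be independent of $\theta$, with $E[XX^T]=I$. The label $Y\in\{1,\dots,M\}$ satisfies
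$$\Pr(Y=y\mid X,\theta)=W(y|T),\qquad T=\langle X,\theta\rangle .$$
The *link* $W$ is a fixed Borel channel that is not Lebesgue-a.e. constant. The learner knows $q$, $W$ and the law of $X$. It observes $n=\lfloor\alpha d\rfloor$ conditionally i.i.d. samples $Z^n=(X_i,Y_i)_{i\le n}$.

The coordinates of $X$ may be any $d$ orthonormal functions of an underlying input, so $q$ is an arbitrary prior on their span. For an injective link, $d$ suitably chosen evaluations of the regression function determine $\theta$. Thus $d$ plays the role of the interpolation dimension of [1].

We use the losses of [1]. Let
$$\mathcal L_p^p=\inf E\sum_y|W(y|T)-\tilde W(y|X,Z^n)|^p,$$
where the infimum is over learning rules $\tilde W$ with values in the probability simplex. Let $\mathcal L_{\rm KL}$ be the least expected relative entropy, and $\mathcal L_c$ the least excess classification error. The predictive distribution $\hat W=\Pr(Y=\cdot\mid X,Z^n)$ attains $\mathcal L_2$ and $\mathcal L_{\rm KL}$, and its mode attains $\mathcal L_c$.

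**Definition 1.** The features are *quadratically concentrated* if
$$\delta_d:=\sup_{A=A^T,\ \|A\|\le1}\frac1d\,E\big|X^TAX-\operatorname{tr}A\big|\longrightarrow0 .$$

Centered, four-wise independent coordinates with bounded fourth moments are one example. Section V gives others.

Let $B$ be an independent standard Brownian motion in $\mathbb R^d$, and put $G_s=s\sqrt d\,\theta+B_s$.

**Definition 2.** The *profile* of $\theta$ is the pair $(\nu_\theta,\iota_\theta)$, where $\nu_\theta$ is the law of $\langle X,\theta\rangle$ given $\theta$, and
$$\iota_\theta(s)=\frac1dD(P_{G_s|\theta}\|P_{G_s}),\qquad s\ge0\text{ rational}.$$

We use the weak topology for $\nu_\theta$ and the product topology for $\iota_\theta$. The profiles are tight, because $E\int t^2d\nu_\theta=E|\theta|^2$ and $E\iota_\theta(s)\le sE|\theta|^2/2$. Every sequence of priors therefore has a subsequence along which the profile converges in law. In Theorems 2 and 3 we assume this convergence and call the limit $(\nu,\iota)$. The limit may be random, as happens when the prior mixes models of different kinds.

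## III. Main Results

### A. Incompressible vectors have Gaussian projections

**Theorem 1.** *Let $\delta_d\to0$. Let $\vartheta\in\mathbb R^d$ be independent of $X$, with $E\big||\vartheta|^2-v\big|\to0$. Let $R_d$ be the rate-distortion function of $\vartheta$ under squared error, and suppose that*
$$\liminf R_d(D)/d>0\quad\text{for every }D<v .$$
*Then the conditional law of $\langle X,\vartheta\rangle$ given $X$ converges weakly, in probability, to $\mathcal N(0,v)$.*

The proof is in Appendix A. The classical theorems of Sudakov [19] and of Diaconis and Freedman [20] take $X$ Gaussian or uniform on a sphere. They require only that $\vartheta$ have concentrated norm and small covariance. For general $X$ those two conditions do not suffice, as Section V-C shows.

### B. The information in the training set

**Theorem 2.** *Let $\delta_d\to0$.*

*(a) Almost surely, $\iota$ extends to a concave nondecreasing function with $\iota(0)=0$ and $v_0:=2\iota'(0+)<\infty$. Moreover $\nu=\nu_0*\mathcal N(0,v_0)$ for a probability measure $\nu_0$.*

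*(b) For $0\le v\le v_0$, let $S_v\sim\nu_0*\mathcal N(0,v_0-v)$ and $S_0=S_v+\sqrt v\,N$. Put $W_v(y|t)=E\,W(y|t+\sqrt vN)$. With $(\nu,\iota)$ held fixed, define*
$$R_G(v)=\sup_{s\ge0}\Big\{\iota(s)-\frac{sv}2\Big\},\qquad C(v)=E\,H(W_v(\cdot|S_v))-E\,H(W(\cdot|S_0)).$$
*Suppose that, almost surely, $W$ is continuous $\nu$-a.e. Then for every $\alpha>0$,*
$$\frac1dI(Z^n;\theta)\longrightarrow E\min_{0\le v\le v_0}\big\{R_G(v)+\alpha\,C(v)\big\}.\tag1$$

The proof occupies Appendices B–D. The term $C(v)$ is the log-loss distortion of a classifier that knows the score $T$ up to Gaussian error of variance $v$. The term $R_G(v)$ is a rate that depends only on the prior. The law of the features enters only through the one-dimensional law $\nu$.

For every description $\hat\theta$ of $\theta$, we have $I(\theta;G_s)\le I(\theta;\hat\theta)+\frac{sd}2E|\theta-\hat\theta|^2$. So, for a nonrandom profile, $R_G$ lies below the normalized Shannon rate-distortion function of $\theta$. With this smaller rate function, the inequality of [1] is replaced by the identity (1).

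## IV. Bayes Risk and Sample Complexity

### A. The learning curve

**Theorem 3.** *Assume the hypotheses of Theorem 2(b). For all but countably many $\alpha$, the minimizer $v=v_\alpha$ in (1) is almost surely unique, and*
$$\big(W(\cdot|T),\hat W\big)\Rightarrow\big(W(\cdot|S_0),W_v(\cdot|S_v)\big).\tag2$$
*In particular,*
$$\mathcal L_{\rm KL}\to E\,C(v),\qquad \mathcal L_2^2\to E\big|W(\cdot|S_0)-W_v(\cdot|S_v)\big|^2,$$
$$\mathcal L_c\to E\big[\max_yW(y|S_0)-\max_yW_v(y|S_v)\big].$$
*Suppose also that $(\nu,\iota)$ is nonrandom and that $t\mapsto W_u(\cdot|t)$ is injective for each $u>0$. Then for $1\le p<\infty$,*
$$\mathcal L_p^p\to E\min_{w}E\Big[\sum_y|W(y|S_0)-w_y|^p\Bigm|S_v\Big],\tag3$$
*where $w$ ranges over probability vectors.*

The proof is in Appendix E. Injectivity holds for every monotone binary link, including logistic, probit and threshold links, with or without label noise.

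Appendix B shows that $C'=J/2$, where
$$J(v)=E\sum_y\frac{W_v'(y|S_v)^2}{W_v(y|S_v)}$$
is the average Fisher information of the smoothed link. At an interior minimizer where $R_G$ is differentiable, the sample size thus satisfies $\alpha=-2R_G'(v)/J(v)$. It is the slope of the rate function, rather than its value, that sets the sample complexity.

### B. Universality

Call a sequence of priors *incompressible* if $E|\theta|^2\to\rho>0$ and $\iota_\theta$ converges in probability to a nonrandom $\iota$ with $2\iota'(0+)=\rho$. For example, let $\theta_i=\zeta_i/\sqrt d$ with $\zeta_i$ i.i.d. from a fixed centered law of variance $\rho$. The law of large numbers gives $\iota(s)=I(\zeta_1;\sqrt s\zeta_1+N)$, which has the required slope.

**Theorem 4.** *For features with $E[XX^T]=I$, the following are equivalent.*

*(i) $\delta_d\to0$.*

*(ii) Along every subsequence of dimensions, (1) holds with $\nu=\mathcal N(0,\rho)$ for every incompressible sequence of priors, every Lebesgue-a.e. continuous link, and every $\alpha>0$.*

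*Under (i), Theorem 3 also holds for these priors and links, with this $\nu$.*

The proof is in Appendix F. For i.i.d. priors, the formula in (ii) is that of [7]. Theorem 4 extends it to all incompressible priors and identifies exactly the features for which it holds.

## V. Case Studies

### A. Polynomial classifiers

Let the input $x$ be uniform on $\{\pm1\}^m$. Let $X$ list the monomials $\chi_K(x)=\prod_{i\in K}x_i$ with $|K|=k$, so that $d=\binom mk$. Then
$$X^TAX-\operatorname{tr}A=\sum_{L\ne\emptyset}\chi_L(x)\sum_{K\triangle K'=L}A_{KK'} .$$
A set $K$ occurs in the inner sum only if $|K\cap L|=|L|/2$. By Markov's inequality, at most $2kd/m$ sets do so. Parseval's identity and Cauchy–Schwarz bound the second moment by $(2kd/m)\|A\|_F^2$. Hence $\delta_d^2\le2k/m$.

Theorems 2 and 3 therefore apply to polynomial classifiers of any degree $k=o(m)$, under any prior, although the $d$ features are functions of only $m$ bits.

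### B. Gaussian prior

Let $\theta\sim\mathcal N(0,I/d)$. Then $\iota(s)=\frac12\log(1+s)$ and
$$R_G(v)=\tfrac12\log\tfrac1v-\tfrac12(1-v).$$
The first term is Shannon's rate-distortion function, and the second is the exact correction needed in (1).

Take $Y=\operatorname{sign}T$, flipped with probability $\epsilon\in[0,\frac12)$. The case $\epsilon=0$ is zero-error classification. Since $S_v$ and $S_0$ are jointly Gaussian with correlation $\sqrt{1-v}$,
$$\lim\mathcal L_c=\tfrac12\lim\mathcal L_1=\frac{1-2\epsilon}\pi\arcsin\sqrt{v_\alpha}.$$
Thus the perceptron curve of [6] holds for all quadratically concentrated features.

### C. A prior with a compressible part

Take the features of Section V-A with $k=2$. Let $\sigma$ be uniform on $\{\pm1\}^m$ and $\vartheta_{ij}=\sigma_i\sigma_j/\sqrt d$. This vector has norm one and covariance $I/d$, yet $\langle X,\vartheta\rangle\Rightarrow(N^2-1)/\sqrt2$. Its entropy is $o(d)$. So the rate-distortion hypothesis of Theorem 1 cannot be dropped.

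Now let $\theta=\vartheta+\theta'$, with $\theta'\sim\mathcal N(0,I/d)$ independent of $\sigma$. Revealing $\sigma$ changes $d\,\iota_\theta$ by at most $2m\log2$ in $L^1$, so $\iota(s)=\frac12\log(1+s)$ again. For independent feature vectors $X,X'$, the projections of $\theta'$ are standard Gaussians with correlation $\langle X,X'\rangle/d\to0$. Hence $\nu_\theta$ converges in probability, and $\nu_0$ is the law of $(N^2-1)/\sqrt2$. Gaussian features would give $\nu_0=\mathcal N(0,1)$ instead. Here the normality hypothesis of [12] fails, and Theorem 3 still gives the exact learning curve.

## VI. Conclusion

For quadratically concentrated features, the Bayes learning curve of any prior is determined by the law of the score and by the information that $\theta$ conveys across a Gaussian channel. The Gaussian form of the posterior comes from incompressibility and requires no independence.

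The results are asymptotic, with $n$ proportional to $d$. They concern a single score and features whose law does not depend on $\theta$. Generative models, such as the Gaussian mixture of [1], and links that depend on several scores are not covered.

## Appendix A. Proof of Theorem 1

We prove a conditional version.

**Lemma 1.** *Let $\delta_d\to0$. For each $d$, let the random vector $\vartheta$ and the $\sigma$-field $\mathcal F$ be jointly independent of $X$. For $h>0$ and an independent $g\sim\mathcal N(0,I)$, put*
$$\tilde\vartheta=\vartheta+g/\sqrt{hd},\qquad \hat\vartheta=E[\vartheta\mid\mathcal F,\tilde\vartheta],\qquad\Delta_d(h)=E|\hat\vartheta|^2 .$$
*Suppose that $E\big||\vartheta|^2-v\big|\to0$ and $\lim_{h\downarrow0}\limsup_d\Delta_d(h)=0$. Then the conditional law of $\langle X,\vartheta\rangle$ given $(X,\mathcal F)$ converges weakly, in probability, to $\mathcal N(0,v)$.*

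*Proof.* **Step 1: weighted covariances are nearly scalar.** Let $w(X)$ be real with $|w|\le1$, and put $A=E[w(XX^T-I)]$. Then $\|A\|\le2$, so
$$\|A\|_F^2=E[w\,(X^TAX-\operatorname{tr}A)]\le2d\delta_d .$$
Separating real and imaginary parts, every complex $w$ with $|w|\le1$ satisfies
$$\big\|E[wXX^T]-(Ew)I\big\|_F^2\le4d\delta_d .\tag4$$
We also use Bessel's inequality, $|E[wX]|^2\le E|w|^2$.

**Step 2: a statistic that survives noise.** Fix $\xi\in\mathbb R$, $h>0$ and a complex function $\psi$ with $|\psi|\le1$. For $z\in\mathbb R^d$ define
$$w_z=\psi(X)e^{i\xi\langle X,z\rangle},\quad a(z)=E_Xw_z,\quad F(z)=E_X[w_zX],\quad\Gamma(z)=F(z)-i\xi a(z)z .$$
Then $|a|\le1$, $|F|\le1$ and $\nabla a=i\xi F$. The Jacobian of $F$ is $i\xi E_X[w_zXX^T]$. Put $\tau=(hd)^{-1/2}$, $\tilde z=z+\tau g$ and $c=e^{-\xi^2/(2h)}$. We claim that
$$E_g|\Gamma(\tilde z)-c\,\Gamma(z)|^2\lesssim(\delta_d+d^{-1/2})(1+|z|^2),\tag5$$
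where the implied constants in this step depend only on $\xi$ and $h$.

Let $\bar a=E_ga(\tilde z)$ and $\bar F=E_gF(\tilde z)$. Averaging over $g$ multiplies $w_z$ by $e^{-\xi^2|X|^2/(2hd)}$. By Definition 1 with $A=I$, the mean squared difference between this factor and $c$ is at most $\xi^2\delta_d/(2h)$. Therefore
$$|\bar a-ca(z)|^2+|\bar F-cF(z)|^2\lesssim\delta_d .\tag6$$
The Gaussian Poincaré inequality gives $E_g|a(\tilde z)-\bar a|^2\le\tau^2\xi^2\lesssim1/d$. Since $|a|\le1$, Cauchy–Schwarz then gives
$$E_g\big[|a(\tilde z)-\bar a|^2|\tilde z|^2\big]\lesssim d^{-1/2}(1+|z|^2).\tag7$$
Apply the Poincaré inequality once more, to $g\mapsto F(\tilde z)-i\xi\bar a\tau g$, and use (4):
$$E_g|F(\tilde z)-\bar F-i\xi\bar a\tau g|^2\le\tau^2\xi^2E_g\big\|E_X[w_{\tilde z}XX^T]-\bar aI\big\|_F^2\lesssim\delta_d+\frac1d .\tag8$$
Now (5) follows from (6)–(8) and the identity
$$\Gamma(\tilde z)-c\Gamma(z)=[F(\tilde z)-\bar F-i\xi\bar a\tau g]+[\bar F-cF(z)]-i\xi[a(\tilde z)-\bar a]\tilde z-i\xi[\bar a-ca(z)]z .$$

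**Step 3: Stein's equation.** The bound (5) is uniform in $\psi$, so we may let $\psi$ depend on $\mathcal F$. Then $\Gamma(\tilde\vartheta)$ is measurable with respect to $(\mathcal F,\tilde\vartheta)$, and hence orthogonal to $\vartheta-\hat\vartheta$. Thus
$$E\langle\Gamma(\vartheta),\vartheta\rangle=E\langle\Gamma(\vartheta),\hat\vartheta\rangle+E\big\langle\Gamma(\vartheta)-c^{-1}\Gamma(\tilde\vartheta),\,\vartheta-\hat\vartheta\big\rangle .$$
The first term on the right has modulus at most $\big(1+|\xi|(E|\vartheta|^2)^{1/2}\big)\Delta_d(h)^{1/2}$. For fixed $h$, the second tends to zero by (5). The left side does not depend on $h$. Letting $d\to\infty$ and then $h\downarrow0$ shows that it tends to zero, uniformly in $\psi$.

With $V=\langle X,\vartheta\rangle$, the left side equals $E[\psi(X)(V-i\xi|\vartheta|^2)e^{i\xi V}]$. We may replace $|\vartheta|^2$ by $v$ at a cost $o(1)$. Let $\varphi(\xi)=E[e^{i\xi V}\mid X,\mathcal F]$, so that
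$$\varphi'(\xi)+\xi v\varphi(\xi)=iE[(V-i\xi v)e^{i\xi V}\mid X,\mathcal F].$$
Choosing $\psi$ to cancel the phase of this quantity gives $E|\varphi'(\xi)+\xi v\varphi(\xi)|\to0$ for every $\xi$.

**Step 4: conclusion.** As in the Stein–Tikhomirov method, write
$$e^{v\xi^2/2}\varphi(\xi)-1=\int_0^\xi e^{vu^2/2}\big(\varphi'(u)+uv\varphi(u)\big)\,du .$$
Since $E|\varphi'|\le(E|\vartheta|^2)^{1/2}$, dominated convergence gives $E|\varphi(\xi)-e^{-v\xi^2/2}|\to0$. By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, $\varphi(\xi)\to e^{-v\xi^2/2}$ for a.e. $\xi$. Lévy's continuity theorem finishes the proof. ∎

*Proof of Theorem 1.* Take $\mathcal F$ trivial. The description $\hat\vartheta$ has distortion $E|\vartheta|^2-\Delta_d(h)$ and rate at most $I(\vartheta;\tilde\vartheta)\le hdE|\vartheta|^2/2$. So if $\limsup_d\Delta_d(h)>2\varepsilon$, then $\liminf R_d(v-\varepsilon)/d\le hv/2$. For fixed $\varepsilon>0$ this is impossible when $h$ is small. Hence Lemma 1 applies. ∎

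## Appendix B. The Scalar Channel

Fix $\nu=\nu_0*\mathcal N(0,v_0)$. Realize all the variables $S_v$ together as $S_v=S_{v_0}+\beta_{v_0-v}$, where $S_{v_0}\sim\nu_0$ and $\beta$ is an independent Brownian motion. For bounded Borel $f$, the process $E[f(S_0)\mid S_v]$ is a martingale as $v$ decreases. It is continuous in $L^1$ on $[0,v_0]$, by smoothness for $v>0$ and by martingale convergence at $v=0$.

The concavity in the next lemma appears in [7] for $\nu_0=\delta_0$. We include a proof.

**Lemma 2.** *The function $C$ is continuous, concave and strictly increasing on $[0,v_0]$, with $C(0)=0$ and $C'=J/2$ on $(0,v_0)$.*

*Proof.* Continuity follows from the preceding paragraph. Assume $v_0>0$, and discard labels for which $W(y|\cdot)=0$ a.e. For $v>0$ we then have $W_v>0$, and Cauchy–Schwarz gives $(W_v')^2\le W_v/v$. Itô's formula for $W_v\log W_v$ along $S_v$ therefore has bounded integrands away from $v=0$, and it yields $C'=J/2$.

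Both $W_v(y|S_v)$ and $W_v'(y|S_v)$ are martingales as $v$ decreases. The map $(a,b)\mapsto a^2/b$ is convex, so $J$ is nonincreasing in $v$. Finally, $S_v$ has a positive density for $v<v_0$. So $J(v)=0$ would make $W_v$ constant, and hence $W$ constant a.e., which is excluded. ∎

## Appendix C. Pure Sequences of Priors

Let $\mathcal F_{\alpha,s}$ be generated by $Z^{\lfloor\alpha d\rfloor}$ and $(G_r)_{r\le s}$. Define
$$j(\alpha,s)=\log\frac{dP_{\theta|\mathcal F_{\alpha,s}}}{dq}(\theta),\qquad\hat\theta_{\alpha,s}=E[\theta\mid\mathcal F_{\alpha,s}],\qquad e_d(\alpha,s)=E|\theta-\hat\theta_{\alpha,s}|^2 .$$
Thus $Ej=I(\theta;\mathcal F_{\alpha,s})$. Bayes' rule and Itô's formula give the pathwise form of Duncan's identity [21]:
$$j(\alpha,s+h)-j(\alpha,s)=\frac d2\int_s^{s+h}|\theta-\hat\theta_{\alpha,r}|^2dr+\sqrt d\int_s^{s+h}\langle\theta-\hat\theta_{\alpha,r},dB_r\rangle .\tag9$$
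Adding one sample $(X,Y)$ changes $j$ by
$$\log W(Y|T)-\log\Pr(Y\mid X,\mathcal F_{\alpha,s}).\tag{10}$$
The mean of (10) is $k_d(\alpha,s):=H(Y|X,\mathcal F_{\alpha,s})-H(Y|X,\theta)\in[0,\log M]$. Its second moment is at most $2M$, since both logarithms are nonpositive and $u\log^2u\le1$ on $[0,1]$. Both $e_d$ and $k_d$ are nonincreasing in each argument.

Call a sequence of priors *pure* if it has the following three properties.

1. $|\theta|\le b$ for some constant $b$.
2. The law of $T$ converges weakly to some $\nu$.
3. For all rational $\alpha,s\ge0$, the variable $j(\alpha,s)/d$ converges in $L^1$ to a constant $\Phi(\alpha,s)$.

In this appendix the priors are pure and $\delta_d\to0$. By (9) and (10), $\Phi$ extends to a Lipschitz function, and the $L^1$ convergence holds at all $\alpha,s\ge0$. The function $\Phi$ is nondecreasing and concave in each variable separately. By monotonicity, $e_d\to2\partial_s\Phi$ wherever $s>0$ and this derivative exists. Likewise $k_d\to\partial_\alpha\Phi$ wherever $\alpha>0$ and that derivative exists.

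Put $\iota=\Phi(0,\cdot)$ and $v_0=2\iota'(0+)\le b^2$. Since $e_d(\alpha,s)\le e_d(0,s)$, we have $2\partial_s\Phi\in[0,v_0]$.

**Lemma 3.** *We have $\nu=\nu_0*\mathcal N(0,v_0)$ for some $\nu_0$. Suppose that $s>0$ and that $v=2\partial_s\Phi(\alpha,s)$ exists. Then for every bounded, $\nu$-a.e. continuous, vector-valued $f$,*
$$\big(f(T),\,E[f(T)\mid X,\mathcal F_{\alpha,s}]\big)\Rightarrow\big(f(S_0),\,E[f(S_0)\mid S_v]\big).\tag{11}$$

*Proof.* We suppress $\alpha$ and apply Lemma 1 with $\mathcal F=\mathcal F_s$ and $\vartheta=\theta-\hat\theta_s$. Realize $\tilde\vartheta$ as $(G_{s+h}-G_s)/(h\sqrt d)-\hat\theta_s$. Then $\hat\vartheta=\hat\theta_{s+h}-\hat\theta_s$ and $\Delta_d(h)=e_d(s)-e_d(s+h)$. Hence
$$\limsup_d\Delta_d(h)\le v-\frac2h\big[\Phi(s+2h)-\Phi(s+h)\big],$$
which tends to zero as $h\downarrow0$.

The stochastic integral in (9) is $O(\sqrt d)$ in $L^2$. By purity, therefore,
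$$\frac1h\int_s^{s+h}|\theta-\hat\theta_r|^2dr\longrightarrow\frac2h\big[\Phi(s+h)-\Phi(s)\big]\quad\text{in }L^1 .$$
The left side differs from $|\vartheta|^2$ by at most $4b\,\Delta_d(h)^{1/2}$ in $L^1$. Letting $h\downarrow0$ gives $E\big||\vartheta|^2-v\big|\to0$.

Put $\mu=\langle X,\hat\theta_s\rangle$. By Lemma 1, the conditional law of $T-\mu$ given $(X,\mathcal F_s)$ tends to $\mathcal N(0,v)$. The variables $\mu$ are tight and $T\Rightarrow\nu$. So $\mu$ converges in law, with limiting characteristic function $\hat\nu(\xi)e^{v\xi^2/2}$.

Apply this with $\alpha=0$, and let $s\downarrow0$ through points where $\iota$ is differentiable. Then $v\to v_0$, and Lévy's theorem shows that $\hat\nu(\xi)e^{v_0\xi^2/2}$ is a characteristic function. This defines $\nu_0$.

Returning to general $(\alpha,s)$, we have $(\mu,T)\Rightarrow(S_v,S_0)$, and (11) follows for bounded Lipschitz $f$. For general $f$, choose a bounded Lipschitz $f_1$ with $\int|f-f_1|\,d\nu\le\varepsilon$. By $\nu$-a.e. continuity, $\lim E|f-f_1|(T)\le\varepsilon$. Conditional expectation contracts $L^1$, so (11) passes to $f$. ∎

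Define, for all real $\alpha$ and $s$,
$$\Psi(\alpha,s)=\min_{0\le v\le v_0}\{R_G(v)+sv/2+\alpha C(v)\}.$$
The minimum is attained, because $R_G\ge0$ is lower semicontinuous and $R_G(v_0)=0$. The function $\Psi$ is concave and Lipschitz. For $s\ge0$ we have $\Psi(0,s)=\iota(s)$, the minimum being attained at $v=2\iota'(s+)$.

**Lemma 4.** *If $W$ is continuous $\nu$-a.e., then $\Phi=\Psi$ on $[0,\infty)^2$.*

*Proof.* By (11) with $f=W$, we have $k_d\to C(2\partial_s\Phi)$. Hence
$$\partial_\alpha\Phi=C(2\partial_s\Phi)\tag{12}$$
at *every* point of $(0,\infty)^2$ where both partial derivatives exist. If $v_0=0$, this gives $\Phi=0=\Psi$. Assume $v_0>0$.

**Upper bound.** Fix $v\in(0,v_0]$, and let $r/2\ge0$ be a supergradient of $C$ at $v$. By (12) and Lemma 2,
$$\partial_\alpha\Phi-r\,\partial_s\Phi\le C(v)-rv/2\quad\text{a.e.}$$
Integrate along the segment from $(0,s+r\alpha)$ to $(\alpha,s)$. This is legitimate for a.e. $s$, and the result extends to all $s$ by continuity:
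$$\Phi(\alpha,s)\le\iota(s+r\alpha)+\alpha C(v)-r\alpha v/2\le R_G(v)+sv/2+\alpha C(v).$$
The case $v=0$ follows on letting $v\downarrow0$, since $R_G(v)\le R_G(0)$. Thus $\Phi\le\Psi$.

**Lower bound.** Wherever $\Psi$ is differentiable, its gradient is $(C(v),v/2)$ for a minimizer $v$. Let $\Psi_\varepsilon$ be a smooth mollification with $|\Psi_\varepsilon-\Psi|\le\varepsilon$. Then $2\partial_s\Psi_\varepsilon\in[0,v_0]$, and Jensen's inequality gives
$$\partial_\alpha\Psi_\varepsilon\le C(2\partial_s\Psi_\varepsilon).\tag{13}$$
For $\alpha_*,\gamma,\eta>0$, consider
$$\Theta=\Phi-\Psi_\varepsilon+\frac\gamma{\alpha_*-\alpha}+\eta\Big(s+\frac1s\Big)\quad\text{on }[0,\alpha_*)\times(0,\infty).$$
Both $\Phi$ and $\Psi$ lie within $\alpha\log M$ of $\iota(s)$, so $\Theta$ attains its minimum.

Suppose that it does so at a point with $\alpha>0$. There $\Phi$ is touched from below by a smooth function. Being concave in each variable, $\Phi$ has both partial derivatives at that point, and
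$$\partial_\alpha\Phi\le\partial_\alpha\Psi_\varepsilon-\gamma/\alpha_*^2,\qquad\partial_s\Phi\ge\partial_s\Psi_\varepsilon-\eta .$$
Let $\omega$ be the modulus of continuity of the increasing function $C$. By (12) and (13),
$$\gamma/\alpha_*^2\le C(2\partial_s\Psi_\varepsilon)-C(2\partial_s\Phi)\le\omega(2\eta).$$
This is false for small $\eta$. For such $\eta$ the minimum lies on $\alpha=0$, where $\Theta\ge-\varepsilon$. Hence $\Theta\ge-\varepsilon$ throughout. Let $\eta\downarrow0$ and then $\gamma,\varepsilon\downarrow0$. Since $\alpha_*$ is arbitrary, $\Phi\ge\Psi$ for $s>0$, and by continuity for $s=0$. ∎

## Appendix D. Proof of Theorem 2

We split a general prior into pure parts. It suffices to prove the theorem along a further subsequence of any given subsequence.

Put $\bar j_\theta(\alpha,s)=E[j(\alpha,s)\mid\theta]/d$, so that $\bar j_\theta(0,s)=\iota_\theta(s)$. Given $\theta$, the variable $j$ is a function of the independent inputs $Z_1,\dots,Z_n,B_s$. Deleting one sample changes it by a quantity of the form (10). Its gradient in $B_s$ is $\sqrt d(\theta-\hat\theta_{\alpha,s})$. The Efron–Stein and Gaussian Poincaré inequalities give
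$$E\big(j-d\,\bar j_\theta\big)^2\le2Mn+sd\,E|\theta|^2=O(d).\tag{14}$$

Consider the random element
$$\Xi=\big(|\theta|,\ \nu_\theta,\ (\bar j_\theta(\alpha,s))_{\alpha,s\text{ rational}}\big)$$
of a Polish product space. Its laws are tight, since $\bar j_\theta\ge0$ has bounded mean. So for each $\ell$ there is a finite partition of this space in which all parts but one have diameter at most $1/\ell$, and the remaining part has probability at most $1/\ell$ for every $d$.

Let $\ell\to\infty$ slowly with $d$, and let $U=U(\theta)$ be the part containing $\Xi$. Then $H(U)=o(d)$, and the diameter of $U$ tends to zero in probability. Choose a representative point $\Xi_u$ in each part $u$, and write $\bar j_u(\alpha,s)$ for its coordinates.

Let $j^u$ be the information density for the prior $q(\cdot\mid U=u)$. Bayes' rule gives
$$j^U=j-\log\Pr(U\mid\mathcal F_{\alpha,s})+\log\Pr(U),$$
so $E|j^U-j|\le2H(U)=o(d)$. Together with (14), this shows that
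$$E\big[\,|j^U/d-\bar j_U|\bigm|U\big]\to0\quad\text{in probability}\tag{15}$$
for every rational $(\alpha,s)$.

Pass to a subsequence along which $\Xi_U$ converges in law. By Skorokhod's theorem, we may couple the variables $U$ across dimensions so that $\Xi_U$ converges almost surely. The profile coordinates of the limit have the law of $(\nu,\iota)$. Along a further subsequence, the diameters and the countably many quantities (15) tend to zero almost surely. Then, almost surely, the priors $q(\cdot\mid U)$ form a pure sequence for large $d$, with limits $\nu$ and $\iota$.

Lemma 3 now gives part (a). Lemma 4 and bounded convergence give $I(Z^n;\theta\mid U)/d\to E\Psi(\alpha,0)$. Finally,
$$0\le I(Z^n;\theta)-I(Z^n;\theta\mid U)\le H(U)=o(d),$$
which proves part (b). ∎

## Appendix E. Proof of Theorem 3

The concave function $\alpha\mapsto E\Psi(\alpha,0)$ is differentiable outside a countable set. Fix $\alpha>0$ at which it is differentiable. The left and right derivatives of $\Psi(\cdot,0)$ at $\alpha$ are ordered and have equal means, so they agree almost surely. Their common value is $C(v)$ for every minimizer $v$. By Lemma 2, the minimizer $v_\alpha$ is unique.

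The risk $\mathcal L_{\rm KL}$ equals $I(Z^{n+1};\theta)-I(Z^n;\theta)$ and is nonincreasing in $n$. Theorem 2 therefore gives $\mathcal L_{\rm KL}\to E\,C(v_\alpha)$.

Work along the subsequence of Appendix D. By the same concavity argument, for all but countably many $s>0$ the derivative $v(s)=2\partial_s\Psi(\alpha,s)$ exists almost surely. It is the minimizer defining $\Psi(\alpha,s)$. By lower semicontinuity and uniqueness, $v(s)\to v_\alpha$ as $s\downarrow0$ along a sequence of such values.

Let $\hat W^s=\Pr(Y=\cdot\mid X,U,\mathcal F_{\alpha,s})$. Lemmas 3 and 4, applied conditionally on $U$, give
$$\big(W(\cdot|T),\hat W^s\big)\Rightarrow\big(W(\cdot|S_0),W_{v(s)}(\cdot|S_{v(s)})\big).\tag{16}$$
Consequently
$$E\,D(\hat W^s\|\hat W)=E\,H(\hat W)-E\,H(\hat W^s)\longrightarrow E\,C(v_\alpha)-E\,C(v(s)).$$
This limit vanishes as $s\downarrow0$. By Pinsker's inequality, $\limsup_dE|\hat W^s-\hat W|\to0$ as $s\downarrow0$. By Appendix B, the right side of (16) tends to that of (2). This proves (2). The limits of $\mathcal L_2^2$ and $\mathcal L_c$ follow, as both are expectations of bounded continuous functions of the pair.

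For (3), put $f_w(t)=\sum_y|W(y|t)-w_y|^p$ and $v=v_\alpha$.

**Lower bound.** Side information cannot increase the Bayes risk, so
$$\mathcal L_p^p\ge E\min_wE[f_w(T)\mid X,U,\mathcal F_{\alpha,s}].$$
The functions $f_w$ are uniformly Lipschitz in $w$. Apply (11) on a finite net of values of $w$ and refine the net. The right side then converges to $E\min_wE[f_w(S_0)\mid S_{v(s)}]$. Now let $s\downarrow0$ and use the $L^1$ continuity of Appendix B.

**Upper bound.** If $v=0$, the rule $\hat W$ has vanishing risk by (2). If $v>0$, injectivity makes $S_v$ a Borel function of $W_v(\cdot|S_v)$. A nearly optimal $w$ in (3) can therefore be chosen as a Borel function of $W_v(\cdot|S_v)$. Approximate this function in probability by a continuous map $\chi$ of the simplex into itself. By (2), the limiting risk of the rule $\chi(\hat W)$ is arbitrarily close to the right side of (3). ∎

## Appendix F. Proof of Theorem 4

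**(i) implies (ii).** Let $(\nu,\iota)$ be any subsequential limit of the profiles. Theorem 2(a) gives $\nu=\nu_0*\mathcal N(0,\rho)$, while Fatou's lemma gives $E\int t^2d\nu\le\rho$. Hence $\nu_0=\delta_0$ almost surely. So the profile converges to $(\mathcal N(0,\rho),\iota)$, and Theorems 2 and 3 apply.

**(ii) implies (i).** Suppose that $\delta_d\not\to0$. Split the matrices in Definition 1 into positive and negative parts. We obtain $\varepsilon>0$, a subsequence, and matrices $0\preceq A\preceq I$ such that $Q=X^TAX/d$ satisfies $E|Q-EQ|\ge\varepsilon$. We may assume that the empirical spectral law of $A$ converges to a law $\lambda$. Its mean $\rho=\lim EQ$ is at least $\varepsilon/2$.

Take $\theta\sim\mathcal N(0,A/d)$. In an eigenbasis of $A$, with eigenvalues $a_i$,
$$\iota_\theta(s)=\frac1{2d}\sum_i\Big[\log(1+sa_i)+\frac{s(d\theta_i^2-a_i)}{1+sa_i}\Big]\longrightarrow\frac12\int\log(1+sa)\,\lambda(da)$$
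in probability. These priors are therefore incompressible.

Take the continuous increasing binary link with $W(1|-t)=1-W(1|t)$ and $H(W(\cdot|t))=e^{-t^2/2}\log2$. A centered Gaussian score of variance $u$ conveys
$$c(u)=\big(1-(1+u)^{-1/2}\big)\log2$$
nats through this link. Given $X$, the score $T$ has law $\mathcal N(0,Q)$. Hence $I(Z^n;\theta)\le nI(Z_1;\theta)=nE\,c(Q)$.

The function $c$ is concave, and strongly concave on $[0,1]$. So for some $\kappa>0$,
$$c(Q)\le c(\rho)+c'(\rho)(Q-\rho)-\kappa(\rho-Q)_+^2 .$$
Also $\liminf E(\rho-Q)_+\ge\varepsilon/2$. It follows that
$$\limsup\frac1dI(Z^n;\theta)\le\alpha\big(c(\rho)-\kappa\varepsilon^2/4\big).$$

On the other hand, $R_G$ is nonincreasing, positive on $[0,\rho)$ and zero at $\rho$. As $\alpha\downarrow0$, the right side of (1) with $\nu=\mathcal N(0,\rho)$ is therefore $\alpha\big(C(\rho)+o(1)\big)$. Since $C(\rho)=c(\rho)$, formula (1) fails for small $\alpha$. ∎

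## References

[1] M. Nokleby, A. Beirami, and R. Calderbank, "Rate-distortion bounds on Bayes risk in supervised learning," arXiv:1605.02268, 2016.

[2] A. Xu and M. Raginsky, "Minimum excess risk in Bayesian learning," *IEEE Trans. Inf. Theory*, 2022.

[3] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," *ICML*, 2021.

[4] H. J. Jeon and B. Van Roy, "An information-theoretic framework for deep learning," *NeurIPS*, 2022.

[5] K. Sugiyama and M. Uchida, "Supervised learning as lossy compression: Characterizing generalization and sample complexity via finite blocklength analysis," arXiv:2602.04107, 2026.

[6] M. Opper and D. Haussler, "Calculation of the learning curve of Bayes optimal classification algorithm for learning a perceptron with noise," *COLT*, 1991.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019.

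[8] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," *Allerton Conference*, 2017.

[9] M. Gabrié et al., "Entropy and mutual information in models of deep neural networks," *NeurIPS*, 2018.

[10] H.-B. Chen and J. Xia, "Free energy of multi-layer generalized linear models," *Commun. Math. Phys.*, 2023.

[11] Y. Xu, A. Maillard, L. Zdeborová, and F. Krzakala, "Fundamental limits of matrix sensing: Exact asymptotics, universality, and applications," *COLT*, 2025.

[12] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *COLT*, 2022.

[13] H. Hu and Y. M. Lu, "Universality laws for high-dimensional learning with random features," *IEEE Trans. Inf. Theory*, 2023.

[14] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan, and T. Misiakiewicz, "When does Gaussian equivalence fail and how to fix it," preprint, 2025.

[15] Z. Bai and W. Zhou, "Large sample covariance matrices without independence structures in columns," *Statist. Sinica*, 2008.

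[16] P. Yaskov, "Necessary and sufficient conditions for the Marchenko–Pastur theorem," *Electron. Commun. Probab.*, 2016.

[17] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[18] T. Dominguez and J.-C. Mourrat, *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach*, EMS Press, 2024.

[19] V. N. Sudakov, "Typical distributions of linear functionals in finite-dimensional spaces of high dimension," *Dokl. Akad. Nauk SSSR*, 1978.

[20] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[21] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.
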